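\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of weak and strong consistency for the kernel estimate of the potential of a pairwise interaction point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morsli obtained three rates of strong uniform consistency for a kernel estimator associated with a stationary pairwise interaction point process of finite range. We derive all three from a single tail bound, proved from first principles by a packing observation and an induction based on H\"older's inequality. No discretization, ergodic theorem or quoted inequality for dependent variables is needed. As a complement, the resulting estimate of the interaction function is shown to be weakly and strongly consistent without any dependence condition.
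\end{abstract}

\noindent\textbf{Keywords:} kernel estimator, Gibbs point process, Papangelou conditional intensity, projective condition, moment inequality, uniform almost sure rates.

\section{Introduction}

Pairwise interaction point processes are standard models for regular point patterns in forestry, biology and physics. In the stationary and isotropic case they are described by an activity and a function of distance, the pair potential. Their likelihood has no closed form, so inference usually goes through the Papangelou conditional intensity.

Morsli \cite{M} estimates a potential of finite range by smoothing the lengths of the isolated pairs of the pattern. The main theorem of that paper, its Theorem~3, gives uniform almost sure rates under three dependence conditions. Its proof introduces a grid of distances, splits the error into three terms, and controls the oscillations with a spatial ergodic theorem. It then calls on the Kahane--Khintchine inequalities of El Machkouri \cite{EM02} in two cases, and on the moment inequality of Dedecker \cite{D} in the third.

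Our proof of this theorem, Theorem~\ref{t3} below, has three ingredients.
\begin{itemize}
\item A unit cube has room for only a bounded number of isolated pairs. Its contribution is therefore bounded and Lipschitz, with non-random constants.
\item H\"older's inequality and an induction on subsets of the lattice bound every moment of a sum of such contributions.
\item A Lipschitz function stays large near its maximum. This turns the moment bound into one tail bound for the supremum, from which the three rates are read off.
\end{itemize}
The whole argument is in Sections~\ref{p1} and~\ref{p3}. Theorem~\ref{t2} and Proposition~\ref{prop} are complements and are not used in it. Our variance formula contains a term that is absent from \cite[Theorem~2]{M}, and we do not claim the formula without that term (Remark~\ref{rvar}). The weak consistency of the interaction estimate, which it served to establish, is proved in full.

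Non-parametric estimation of the potential goes back to Diggle et al.\ \cite{DGS}, and Ba et al.\ \cite{BCC} have since studied an orthogonal series estimator. Isolated points were used to estimate the activity by Coeurjolly and Morsli \cite{CM}. Rates under mixing conditions are the subject of Morsli \cite{M2}, and the Orlicz space approach to uniform rates appears in El Machkouri \cite{EM07}.

Our Lemma~\ref{moment} is Dedecker's inequality \cite{D} for stationary fields, with $2(p-1)$ in place of $2p$. The telescoping from far sites to near ones is also his. The usual method for such inequalities, due to Rio \cite{Rio} and written out for sequences by Dedecker and Merlev\`ede \cite[Theorem~2.1]{DM}, uses a second-order expansion, a continuous interpolation parameter and an integral inequality. We replace these by one quadratic inequality. The passage to the supremum is the elementary one-dimensional case of Gagliardo--Nirenberg interpolation, and taking moments of logarithmic order is a standard device. The conditional centring used for the complements follows Jensen and K\"unsch \cite{JK} and Coeurjolly and Lavancier \cite{CL}.

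Sections~\ref{notation} and~\ref{examples} describe the model, and Section~\ref{main} the estimators. Section~\ref{weak} treats the mean and the variance, and Section~\ref{strong} the almost sure results. Theorems are numbered as in the arXiv version of \cite{M}.

\section{Basic notation and definitions}\label{notation}

We write $|\Lambda|$ for the volume of a bounded Borel set $\Lambda\subset\R^d$ and $\Lambda^{+s}$ for its closed $s$-neighbourhood. The unit sphere $\Sph$ has area $\sigma_d$, and $\mathrm{d}z$ is the uniform probability on it. The letter $C$ denotes non-random constants that do not depend on $n$, $r$ or the order $p$ of a moment.

Throughout, $\bX$ is a stationary simple point process on $\R^d$ with Papangelou conditional intensity
\[
\lambda(u,\bx)=\beta\prod_{v\in\bx\setminus\{u\}}\Phi(\|u-v\|),\qquad \Phi=e^{-\gamma},\quad\beta>0 .
\]
As in \cite{M}, the potential $\gamma$ is positive on $(0,R]$ and zero on $(R,\infty)$. Thus $\bX$ satisfies the Georgii--Nguyen--Zessin formula (see \cite{MW}), whose iterated form is
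\begin{multline}\label{gnz}
\E\sum^{\ne}_{u_1,\dots,u_m\in\bX}f(u_1,\dots,u_m,\bX\setminus\{u_1,\dots,u_m\})\\
=\int\E\big[f(u_1,\dots,u_m,\bX)\,\lambda(u_1,\dots,u_m,\bX)\big]\dd u_1\cdots\mathrm{d}u_m .
\end{multline}
Here $\lambda(u_1,\dots,u_m,\bx)=\prod_j\lambda(u_j,\bx\cup\{u_1,\dots,u_{j-1}\})$, and $f$ is non-negative or makes either side absolutely convergent.

Let $h(u,\bx)$ be the indicator that $\bx$ has no point within distance $R$ of $u$. Since the range is $R$,
\begin{equation}\label{key}
\lambda(u,v,\bx)=\beta^2\Phi(\|u-v\|)\qquad\text{whenever } h(u,\bx)h(v,\bx)=1 .
\end{equation}
Put
\[
H_\Lambda(s)=\int_\Lambda\int_{\Sph}h(u,\bX)h(u+sz,\bX)\dd z\dd u,\qquad J(s)=\E H_{[0,1]^d}(s).
\]
Then $0\le H_\Lambda\le|\Lambda|$ and $\E H_\Lambda=|\Lambda|J$.

\emph{The function $J$ is positive and continuous on $[0,2R]$.} Indeed, let $\pi_j$ be the probability that a ball $B$ contains exactly $j$ points. As $\lambda\le\beta$, formula \eqref{gnz} gives $(j+1)\pi_{j+1}\le\beta|B|\pi_j$. So $\pi_0>0$, and hence $J>0$. Next, $h(u+sz,\bX)\ne h(u+s'z,\bX)$ forces $u$ into the symmetric difference of the balls $B(x-sz,R)$ and $B(x-s'z,R)$ for some $x\in\bX$. Therefore
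\begin{equation}\label{Hlip}
|H_\Lambda(s)-H_\Lambda(s')|\le C|s-s'|\;\#(\bX\cap\Lambda^{+3R}),\qquad s,s'\in[0,2R].
\end{equation}
Continuity follows on taking expectations, since $\bX$ has intensity at most $\beta$.

In particular $J\Phi$, like $\Phi$, is discontinuous at $R$.

\section{Examples of Papangelou conditional intensity}\label{examples}

\begin{enumerate}
\item For the Strauss process, $\Phi$ equals a constant in $[0,1)$ on $(0,R]$.
\item For the piecewise Strauss process, $\Phi$ is a step function on $(0,R]$ with values in $[0,1)$. The results concern distances away from its jumps.
\item The truncated Lennard-Jones and triplet models listed in \cite{M} fall outside Section~\ref{notation}, but satisfy \eqref{key}, the second with $\Phi=1$. On compact subintervals of $(0,R)$, the proof of Theorem~\ref{t3} uses the model only through stationarity, \eqref{gnz} and \eqref{key}, so it applies to them as well.
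\end{enumerate}

\section{Main results}\label{main}

The process is observed in cubes $W_n$ increasing to $\R^d$. Let $U_n$ and $U_n'$ be the cubes obtained by eroding $W_n$ by $2R$ and by $R$. The kernel $K$ and the bandwidths $b_n>0$ satisfy the following condition, for an integer $\alpha\ge1$.

\medskip\noindent\textbf{Condition $K(1,\alpha)$.} We have $b_n\to0$ and $b_n|U_n|\to\infty$. The function $K$ is measurable and bounded, with bounded support. Moreover $\int K=1$, and $\int t^jK(t)\dd t=0$ for $1\le j<\alpha$.

\medskip
We do not require $K\ge0$. Set $w_{n,r}(s)=s^{1-d}K((s-r)/b_n)\one_{(0,R]}(s)$ and
\[
R_\Lambda(r)=\sum^{\ne}_{u,v\in\bX}\one_\Lambda(u)\,w_{n,r}(\|u-v\|)\,h(u,\bX\setminus\{u,v\})\,h(v,\bX\setminus\{u,v\}).
\]
The only contributions come from \emph{isolated pairs}: two points within distance $R$ of each other, with no third point within distance $R$ of either. The estimators of \cite{M} are\footnote{Two misprints in \cite{M} are corrected: the vanishing moments of $K$ start at $j=1$, and the shifted location in $\widehat J_n$ is $u+rz$.}
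\begin{gather*}
\widehat R_n(r)=\frac{R_{U_n}(r)}{\sigma_db_n|U_n|},\qquad
\widehat\beta_n=\frac{\sum_{u\in\bX\cap U'_n}h(u,\bX\setminus\{u\})}{\int_{U'_n}h(u,\bX)\dd u},\\
\widehat J_n(r)=\frac1{|U_n|}\sum_{u\in\bX\cap U_n}h(u,\bX\setminus\{u\})\int_{\Sph}h(u+rz,\bX\setminus\{u\})\dd z,
\end{gather*}
and $\widehat\Phi_n(r)=\widehat R_n(r)/(\widehat\beta_n\widehat J_n(r))$. A ratio with zero denominator is set to $0$.

The central result is Theorem~\ref{t3}, on the uniform rate at which $\widehat R_n$ approaches $\beta^2J\Phi$. Its proof, combined with Theorem~\ref{t2}, also gives the following.

\begin{proposition}\label{prop}
Assume Condition $K(1,1)$ and let $\Phi$ be continuous at $r\in(0,R]$. Then $\widehat\Phi_n(r)\to e^{-\gamma(r)}$ in probability. The convergence is almost sure if, in addition, $K$ is Lipschitz, $U_n=[-n-\frac12,n+\frac12)^d$ and $b_n^2n^d/\log n\to\infty$.
\end{proposition}

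\section{Consistency}\label{weak}

\subsection{Mean squared error of the kernel-type estimator}

\begin{theorem}\label{t1}
Under Condition $K(1,1)$, $\E\widehat R_n(r)\to\beta^2J(r)\Phi(r)$ at every continuity point $r\in(0,R]$ of $\Phi$. Under Condition $K(1,\alpha)$, if $J\Phi$ is of class $C^\alpha$ in a neighbourhood of $I=[r_1,r_2]\subset(0,R]$, then
\[
\sup_{r\in I}\big|\E\widehat R_n(r)-\beta^2J(r)\Phi(r)\big|=\mathcal O(b_n^\alpha).
\]
\end{theorem}

Some continuity is necessary in the first assertion, since changing $\Phi$ at one point does not change the process. To describe the variance, put
\[
Q_\Lambda(r)=\beta^2\sigma_d\int_0^RK\Big(\frac{s-r}{b_n}\Big)\Phi(s)H_\Lambda(s)\dd s,\qquad
\widehat Q_n(r)=\frac{Q_{U_n}(r)}{\sigma_db_n|U_n|}.
\]
Both $R_\Lambda$ and $Q_\Lambda$ are determined by $\bX\cap\Lambda^{+2R}$.

\begin{theorem}\label{t2}
Assume Condition $K(1,1)$ and let $\Phi$ be continuous at $r\in(0,R]$. Then
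\begin{equation}\label{var}
b_n|U_n|\big(\Var\widehat R_n(r)-\Var\widehat Q_n(r)\big)\longrightarrow\frac{2\beta^2J(r)\Phi(r)}{\sigma_dr^{d-1}}\int K^2 .
\end{equation}
If $\bX$ is ergodic, then $\widehat Q_n(r)$ converges almost surely, and $\widehat R_n(r)$ in quadratic mean, to $\beta^2J(r)\Phi(r)$.
\end{theorem}

\begin{remark}\label{rvar}
Theorem~2 of \cite{M} states \eqref{var} without $\Var\widehat Q_n(r)$. Its proof treats $A_4=(\E\widehat R_n(r))^2$ as negligible on its own, although this term tends to $(\beta^2J(r)\Phi(r))^2$. By \eqref{var}, that statement holds exactly when $b_n|U_n|\Var\widehat Q_n(r)\to0$. By Minkowski's inequality, it suffices that $\sup_{s\le R}\Var H_{U_n}(s)=\mathcal O(|U_n|)$.
\end{remark}

\subsection{Proof of Theorem \ref{t1}}\label{p1}

Let $Z$ be a bounded function of the points outside $\Lambda^{+R}$. It is unchanged by adding a pair $u,v$ with $u\in\Lambda$ and $\|u-v\|\le R$. So \eqref{gnz}, \eqref{key} and the polar coordinates $v=u+sz$ give
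\begin{equation}\label{centre}
\E[ZR_\Lambda(r)]=\E[ZQ_\Lambda(r)].
\end{equation}
Because of the discontinuity at $R$, the hypotheses force $r<R$ and $r_2<R$. Taking $Z=1$, we get for large $n$
\[
\E\widehat R_n(r)=\beta^2\int K(t)\,(J\Phi)(r+b_nt)\dd t .
\]
The first assertion follows by continuity. For the second, expand $J\Phi$ at $r$ by Taylor's formula. The terms of orders $1,\dots,\alpha-1$ integrate to zero, and the remainder is at most $Cb_n^\alpha$ on the support of $K$, uniformly in $r\in I$. \qed

\subsection{Proof of Theorem \ref{t2}}

Cut $U_n$ along the unit grid into $\mathcal O(|U_n|)$ cells indexed by $k\in\Z^d$, with contributions $R_k$ and $Q_k$. These variables are bounded (see \eqref{pack} below). Write $|k|$ for the maximum norm. If $|k-l|>3R+1$, two applications of \eqref{centre} give $\E R_kR_l=\E Q_kR_l=\E Q_kQ_l$. Also $\E R_k=\E Q_k$ and $|Q_k|\le Cb_n$. Hence
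\[
\Var R_{U_n}-\Var Q_{U_n}=\sum_{|k-l|\le3R+1}\E R_kR_l+\mathcal O(b_n^2|U_n|).
\]
Expand $R_kR_l$ as a sum over two ordered isolated pairs. These are disjoint, equal, or reverses of each other. By \eqref{gnz} with $m=4$ and $\lambda\le\beta$, disjoint pairs contribute at most $\beta^4(\int|w_{n,r}(\|y\|)|\dd y)^2\le Cb_n^2$ in absolute value for each $(k,l)$. By \eqref{gnz} and \eqref{key}, equal and reversed pairs contribute in total
\[
\beta^2\int_{\R^d}w_{n,r}(\|y\|)^2\,\Phi(\|y\|)\,\E[h(0,\bX)h(y,\bX)]\,\big(|U_n|+|U_n\cap(U_n-y)|\big)\dd y .
\]
The last factor is $(2+o(1))|U_n|$, uniformly for $\|y\|\le R$. In polar coordinates this expression is therefore
\[
b_n|U_n|\Big(2\beta^2\sigma_dr^{1-d}J(r)\Phi(r)\int K^2+o(1)\Big).
\]
Dividing by $\sigma_d^2b_n|U_n|$ proves \eqref{var}.

Now let $\bX$ be ergodic. We use the ergodic theorem of Nguyen and Zessin \cite{NZ} in the following form. If $f(u,\bx)$ is bounded, measurable and translation invariant, and the cubes $V_n$ increase to $\R^d$, then
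\[
\frac1{|V_n|}\int_{V_n}f(u,\bX)\dd u\qquad\text{and}\qquad\frac1{|V_n|}\sum_{u\in\bX\cap V_n}f(u,\bX\setminus\{u\})
\]
converge almost surely to their expectations.

Thus, almost surely, $H_{U_n}(s)/|U_n|\to J(s)$ for all rational $s\in[0,R]$, and $\#(\bX\cap U_n^{+3R})=\mathcal O(|U_n|)$. By \eqref{Hlip} the convergence is uniform on $[0,R]$, so $\widehat Q_n(r)\to\beta^2J(r)\Phi(r)$. Since $|\widehat Q_n|\le\beta^2\int|K|$, its variance tends to zero. Formula \eqref{var} and Theorem~\ref{t1} finish the proof. \qed

\section{Strong consistency}\label{strong}

\subsection{Rates of uniform strong convergence}

As in \cite{M}, we now take $U_n=\bigcup_{k\in\Gamma_n}\Lambda_k$, where $\Lambda_k=k+[-\frac12,\frac12)^d$ and $\Gamma_n=\{-n,\dots,n\}^d$. Put $N=(2n+1)^d$ and
\[
\bar R_k=R_{\Lambda_k}(r)-\E R_{\Lambda_k}(r),\qquad k\in\Z^d .
\]
For each $n$ and $r$, this is a stationary centred field.

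Write $k<0$ if $k$ precedes $0$ in the lexicographic order, and $|k|=\max_i|k_i|$. For a field $(Y_k)$ and $m\ge1$, let $\mathcal F_m=\sigma(Y_j:j<0,\ |j|\ge m)$ and $\E_mY_0=\E[Y_0\mid\mathcal F_m]$.

For $\theta>0$, let $\psi_\theta(x)=\exp((x+\xi_\theta)^\theta)-\exp(\xi_\theta^\theta)$, where $\xi_\theta=((1-\theta)/\theta)^{1/\theta}$ if $\theta<1$ and $\xi_\theta=0$ otherwise. The Luxemburg norm is $\|Z\|_{\psi_\theta}=\inf\{c>0:\E\psi_\theta(|Z|/c)\le1\}$.

\medskip\noindent\textbf{Condition $\mathcal Lp$.} The kernel $K$ is Lipschitz on $\R$.

\begin{theorem}[Morsli]\label{t3}
Assume Conditions $K(1,\alpha)$ and $\mathcal Lp$, and let $J\Phi$ be of class $C^\alpha$ in a neighbourhood of $I=[r_1,r_2]\subset(0,R]$. Then
\[
\sup_{r\in I}\big|\widehat R_n(r)-\beta^2J(r)e^{-\gamma(r)}\big|=\mathcal O_{a.s.}\Big(\frac{t_n}{b_nn^{d/2}}\Big)+\mathcal O(b_n^\alpha)
\]
in each of the following cases, where the bounds are assumed for all $r\in I$ and all large $n$.
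\begin{enumerate}
\item $t_n=(\log n)^{1/q}$, if $0<q<2$ and, with $\theta=2q/(2-q)$,
\[
\sum_{k<0}\Big\|\sqrt{|\bar R_k\E_{|k|}\bar R_0|}\Big\|_{\psi_\theta}^2\le C .
\]
\item $t_n=(\log n)^{1/2}$, if $\sum_{k<0}\|\bar R_k\E_{|k|}\bar R_0\|_\infty\le C$.
\item $t_n=n^a(\log n)^b$, if $\sum_{k<0}\|\bar R_k\E_{|k|}\bar R_0\|_{p/2}\le C$ for some $p>2$, $b_n=n^{-q_2}(\log n)^{q_1}$ with $q_1,q_2>0$, and $a,b\ge0$ satisfy
\[
a(p+1)-d/2-q_2\ge1,\qquad b(p+1)+q_1>1 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The notation of \cite{M} suppresses the dependence of the three series on $n$ and $r$. The proof there uses a bound free of both, and applies the Lipschitz inequality for $K$ on the whole line. We have made these two conventions explicit. The integrability assumptions on $\bar R_0$ made in \cite{M} are automatic, by \eqref{pack}. The condition $a(p+1)-d^2/2-q_2>1$ stated there implies ours.

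We do not rely on Remark~1 of \cite{M}, which asserts that $\bar R_0$ is conditionally centred and hence that the series always converge. By \eqref{centre}, the variable that is centred given the distant points is $R_{\Lambda_0}-Q_{\Lambda_0}$.
\end{remark}

\subsection{Proof of Theorem \ref{t3}}\label{p3}

For a bounded stationary centred field $Y=(Y_k)_{k\in\Z^d}$ and a real number $p\ge2$, put
\[
D_p(Y)=\|Y_0\|_p^2+\sum_{k<0}\|Y_k\E_{|k|}Y_0\|_{p/2},\qquad S_A=\sum_{k\in A}Y_k .
\]

\begin{lemma}\label{moment}
For every finite $A\subset\Z^d$, we have $\|S_A\|_p^2\le2(p-1)D_p(Y)\,\#A$.
\end{lemma}

\begin{proof}
We use induction on $l=\#A$, the case $l=0$ being trivial. We may assume that $m=\|S_A\|_p$ exceeds $\|S_B\|_p$ for every proper subset $B$ of $A$, since otherwise the induction hypothesis already gives the bound.

By stationarity, take the lexicographically last site of $A$ to be $0$. List $A$ as $k_1,\dots,k_l$ with $|k_1|\ge\dots\ge|k_l|=0$, and let $T_j=Y_{k_1}+\dots+Y_{k_j}$, with $T_0=0$. For $g(x)=x|x|^{p-2}$, telescoping gives
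\[
g(S_A)=\sum_{j=1}^lY_{k_j}G_j,\qquad G_j=(p-1)\int_0^1|(1-t)T_{j-1}+tT_j|^{p-2}\dd t .
\]
Since $\|T_j\|_p\le m$ for all $j$, we have $\|G_j\|_{p/(p-2)}\le(p-1)m^{p-2}$. (For $p=2$, simply $G_j=1$.) If $j<l$, then $Y_{k_j}G_j$ is $\mathcal F_{|k_j|}$-measurable, so $Y_0$ can be replaced by $\E_{|k_j|}Y_0$ in $\E[Y_0Y_{k_j}G_j]$. H\"older's inequality, applied term by term, yields
\[
\E[Y_0\,g(S_A)]\le(p-1)m^{p-2}D_p(Y).
\]
Put $m'=\|T_{l-1}\|_p$. By H\"older's inequality again,
\[
m^p=\E[T_{l-1}\,g(S_A)]+\E[Y_0\,g(S_A)]\le m'm^{p-1}+(p-1)m^{p-2}D_p(Y).
\]
Divide by $m^{p-2}$ and use $2m'm\le m'^2+m^2$. This gives $m^2\le m'^2+2(p-1)D_p(Y)$, which completes the induction.
\end{proof}

\begin{lemma}\label{sup}
For large $n$ and $r\in I$, let $(Y_k(r))_{k\in\Z^d}$ be a stationary centred field, depending on $n$, such that
\begin{equation}\label{pack}
|Y_k(r)|\le C,\qquad|Y_k(r)-Y_k(r')|\le C|r-r'|/b_n .
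\end{equation}
Let $D_p$ be the supremum of $D_p(Y(r))$ over these $n$ and $r$, and let
\[
M_n=\sup_{r\in I}\Big|N^{-1/2}\sum_{k\in\Gamma_n}Y_k(r)\Big|.
\]
Then, for large $n$, all $p\ge2$ and all $t>0$,
\begin{equation}\label{tail}
\P(M_n>t)\le\frac{Cn^{d/2}}{b_n}\,\frac{(8pD_p)^{p/2}}{t^{p+1}} .
\end{equation}
In particular, if $q,\kappa>0$ and $D_p\le\kappa p^{2/q-1}$ for all $p\ge2$, then $M_n=\mathcal O_{a.s.}((\log n)^{1/q})$.
\end{lemma}

\begin{proof}
Let $f(r)=N^{-1/2}\sum_{k\in\Gamma_n}Y_k(r)$. Both $M_n$ and the Lipschitz constant of $f$ are at most $L=Cn^{d/2}/b_n$. We have $|f|\ge M_n/2$ within distance $M_n/(2L)$ of a maximum point of $|f|$. These distances $r$ make up a proportion at least $cM_n/L$ of $I$, where $c>0$ depends only on $I$. So, with $\nu$ the uniform probability on $I$,
\[
\frac{cM_n}L\Big(\frac{M_n}2\Big)^p\le\int_I|f|^p\dd\nu .
\]
By Lemma~\ref{moment}, the right side has expectation at most $(2pD_p)^{p/2}$. Markov's inequality for $M_n^{p+1}$ gives \eqref{tail}.

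For the last assertion, take $p=3d\log n$ and $t=e\sqrt{8\kappa}\,p^{1/q}$. Since $b_n\ge n^{-d}$ for large $n$, the bound \eqref{tail} is at most $Cn^{3d/2}e^{-p}=Cn^{-3d/2}$. The Borel--Cantelli lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
A set of diameter at most $R$ that meets an isolated pair contains at most two points of $\bX$. A unit cube is covered by a fixed number of such sets, so at most $C$ isolated pairs meet $\Lambda_k$. For large $n$ and all $r\in I$, the weight $w_{n,r}(s)$ vanishes when $s<r_1/2$. It is therefore bounded by $C$ and is $(C/b_n)$-Lipschitz in $r$. Hence $Y_k=\bar R_k$ satisfies \eqref{pack}. As
\[
\sup_{r\in I}|\widehat R_n(r)-\E\widehat R_n(r)|=\frac{M_n}{\sigma_db_n\sqrt N},
\]
Theorem~\ref{t1} leaves us to show that $M_n=\mathcal O_{a.s.}(t_n)$.

\emph{Case 1.} If $\|Z\|_{\psi_\theta}\le1$, then $\E e^{|Z|^\theta}\le C$. The inequality $x^p\le(p/\theta)^{p/\theta}e^{x^\theta}$ and homogeneity thus give $\|Z\|_p\le Cp^{1/\theta}\|Z\|_{\psi_\theta}$ for every $Z$. Taking $Z=|\bar R_k\E_{|k|}\bar R_0|^{1/2}$, squaring and summing over $k$, we get $D_p\le Cp^{2/\theta}=Cp^{2/q-1}$. Lemma~\ref{sup} applies.

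\emph{Case 2.} Here $D_p\le C$, so Lemma~\ref{sup} applies with $q=2$.

\emph{Case 3.} For the given $p$ we have $D_p<\infty$, and \eqref{tail} gives
\[
\P(M_n>t_n)=\mathcal O\big(n^{-(a(p+1)-d/2-q_2)}(\log n)^{-(b(p+1)+q_1)}\big).
\]
This is summable, and the Borel--Cantelli lemma ends the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

A stationary Gibbs law is a mixture of ergodic Gibbs laws with the same conditional intensity (Preston \cite{P}). The claimed limit is the same for every component, so we may assume that $\bX$ is ergodic. The ergodic theorem and \eqref{gnz} then give $\widehat\beta_n\to\beta$ and $\widehat J_n(r)\to\beta J(r)>0$ almost surely. Thus, in either mode of convergence, $\widehat\Phi_n(r)\to\Phi(r)$ if and only if $\widehat R_n(r)\to\beta^2J(r)\Phi(r)$. This is the equivalence stated in \cite[Proposition~1]{M}. Convergence in probability now follows from Theorem~\ref{t2}.

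For almost sure convergence, take $I=\{r\}$ and $Y_k=R_{\Lambda_k}(r)-Q_{\Lambda_k}(r)$. This field is stationary and uniformly bounded. By \eqref{centre}, it is centred and $\E_mY_0=0$ for $m>3R+1$. Hence $D_p\le C$, and Lemma~\ref{sup} gives
\[
\widehat R_n(r)-\widehat Q_n(r)=\mathcal O_{a.s.}\Big(\frac{(\log n)^{1/2}}{b_nn^{d/2}}\Big).
\]
This tends to zero, and $\widehat Q_n(r)\to\beta^2J(r)\Phi(r)$ almost surely by Theorem~\ref{t2}. \qed

\end{document}
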